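# Local Analogical Inference and Piecewise Affine Boolean Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Analogical inference never errs on affine Boolean functions, but it also does well on some functions that are far from affine. We determine the functions on which it is accurate when the four items of a proportion are close in Hamming distance. They are the piecewise affine functions whose pieces are stable under noise. Suppose that a random proportion with sides of relative length $\delta$ gives a wrong prediction with probability $\varepsilon$. Then the cube splits into at most $2^{1/\delta}$ pieces on which the function is affine, and flipping each bit with probability $\delta^2$ changes the piece with probability $O(\varepsilon)$. Conversely, affine pieces that are stable at rate $\delta$ make the inference accurate. The bounds do not depend on the dimension. Both the rate $\delta^2$ and the exponential number of pieces are necessary, although $\delta^2$ can be raised to $\delta$ outside a bounded set of attributes. We deduce that the error has three critical orders of magnitude: $\delta^2$, $\delta$ and $\sqrt\delta$.

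## 1 Introduction

An analogical classifier predicts the label $f(d)$ of an item $d$ from labelled items $a,b,c$ such that "$a$ is to $b$ as $c$ is to $d$". For Boolean attributes and labels, the prediction is always right exactly when $f$ is affine [Couceiro *et al.*, 2017]. The behavior near affine functions was studied in [Couceiro *et al.*, 2018]. The bound stated there for random samples fails [Cunha *et al.*, 2025], but the underlying observation is valid for a single random proportion: if $f$ is $\varepsilon$-close to affine, the prediction is wrong with probability at most $4\varepsilon$.

The 2018 paper also relates proportions to the Hamming distance, and compares analogy with the nearest neighbor rule. It leaves unexplained the success of analogy on some functions that are far from affine. These three themes suggest a question. *For which functions is analogical inference accurate among items that are close to one another?* For the rule that copies the label of a random neighbor, the answer is the class of noise stable functions [Benjamini *et al.*, 1999]. Analogy handles these and also the affine functions. We show that every function it handles is a combination of the two: a noise stable choice among boundedly many affine functions.

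The closest results come from linearity testing [Blum *et al.*, 1993; Bellare *et al.*, 1996]. The Diamond test of [Dinur and Golubev, 2019] checks a random proportion whose sides have relative length $1/4$. Functions that almost always pass it are close to affine [Westover *et al.*, 2024]. This fails for short sides, since the majority function then passes too. Direct sum testing [David *et al.*, 2017] works on a sphere around one point, and does not relate the affine functions found around different points. The restriction inverse theorem of [Bhangale *et al.*, 2024] does pass from small subcubes to the whole cube, under a much weaker hypothesis than ours. It yields a small correlation with one product function multiplied by a low-degree function. We describe $f$ on the whole cube, with an error linear in that of the inference and with constants that are uniform over all scales.

Section 2 defines local proportions. Section 3 collects the tools and treats the case of one short side. Section 4 shows that stable affine pieces make the inference accurate. Section 5 proves the converse, which is our main result (Proposition 5). Section 6 derives its consequences and shows that it is tight.

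## 2 Local Analogical Proportions

Let $\mathbb B=\{0,1\}$, with addition modulo 2. We identify vectors of $\mathbb B^m$ with subsets of $\{1,\dots,m\}$, so that $|x+y|$ is the Hamming distance. A *$p$-random set* contains each index independently with probability $p$. The class of affine functions is $\mathcal L$, and $d(f,g)=P(f(x)\ne g(x))$. The point $x$ is always uniform in $\mathbb B^m$.

We use the minimal model of analogy [Miclet and Prade, 2009]. Thus $a:b::c:d$ holds when each component follows one of the patterns $0000$, $1111$, $0101$, $1010$, $0011$, $1100$. Equivalently,
$$a=x+A+B,\qquad b=x+B,\qquad c=x+A,\qquad d=x$$
for disjoint sets $A,B$, which we call the *sides*. The equation on labels is solvable unless $f(a)$ differs from both $f(b)$ and $f(c)$. When it is solvable, the prediction for $f(d)$ is $f(a)+f(b)+f(c)$.

**Definition 1** *A random proportion at scale $(\alpha,\beta)$ has $x$ uniform, and each index is independently put in $A$ with probability $\alpha$, in $B$ with probability $\beta$, and otherwise in neither. Writing $D_Af(x)=f(x)+f(x+A)$, the* violation rate *of $f$ is*
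$$v_f(\alpha,\beta)=P(D_AD_Bf(x)=1).$$

**Property 1** *A random proportion yields a wrong prediction with probability $\frac34v_f(\alpha,\beta)$.*

*Proof:* We have $D_AD_Bf(x)=1$ iff one of the four labels differs from the other three. Translating $x$ by $A$, $B$ or $A+B$ shows that the four positions of this label are equally likely. A wrong prediction occurs iff the position is $b$, $c$ or $d$. □

From now on we assume
$$0<\alpha\le\beta,\qquad \alpha+2\beta\le1,\qquad 0<\delta\le\tfrac13,$$
and we write $v$ for $v_f(\alpha,\beta)$. The scale $(\frac13,\frac13)$ gives the uniform distribution on all proportions. The scale $(\delta,\delta)$ with $\delta$ small gives four nearby items.

## 3 Boolean Functions and Noise

### 3.1 Fourier Expansion and Noise Sensitivity

We follow [O'Donnell, 2014]. Put $\chi_s(x)=(-1)^{\langle s,x\rangle}$ and $\widehat G(s)=E[G(x)\chi_s(x)]$. For $F=(-1)^f$, the numbers $\mu(s)=\widehat F(s)^2$ form a probability distribution on the *frequencies* $s\in\mathbb B^m$.

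Let $A$ contain each index $i$ independently with probability $p_i\le\frac12$. The *noise sensitivity* of a map $h$ from $\mathbb B^m$ to any set is
$$\mathrm{NS}_p(h)=P(h(x)\ne h(x+A)).$$
A scalar $p$ means that all rates equal $p$. We write $\mathrm{NS}^J_p$ when the rate is $0$ on a set $J$ and $p$ elsewhere.

For $G$ with values in a Euclidean space, Parseval's identity gives
$$\mathcal E_p(G):=\tfrac12E\|G(x)-G(x+A)\|^2=\sum_s\|\widehat G(s)\|^2\Big(1-\prod_{i\in s}(1-2p_i)\Big).\tag{1}$$
In particular $\mathcal E_p(G)\le E\|G\|^2$, so $\mathrm{NS}_p(f)=\frac12\mathcal E_p(F)\le\frac12$. The label equation is therefore solvable with probability at least $\frac12$. The error rate among solvable triples thus lies between $\frac34v$ and $\frac32v$, and it suffices to study $v$.

Encode the values of $h$ by orthonormal vectors in (1). This shows that $\mathrm{NS}_p(h)$ is nondecreasing in each $p_i$ and that, for scalar $p$,
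$$\mathrm{NS}_p(h)\ge2p\big(1-\max_yP(h(x)=y)\big).\tag{2}$$

We also need a consequence of the hypercontractive inequality [O'Donnell, 2014, Chapter 9]. If $G$ takes values in $[0,1]$ and $B$ is $p$-random with $p\le\frac12$, then
$$E[G(x)G(x+B)]\le(EG)^{1/(1-p)}.\tag{3}$$

### 3.2 Shorter and Overlapping Sides

**Property 2** *If $0\le\alpha'\le\alpha$ and $0\le\beta'\le\beta$, then $v_f(\alpha',\beta')\le v$.*

*Proof:* Given $B$, the probability of a violation is the noise sensitivity of $D_Bf$ with rate $0$ on $B$ and rate $\alpha/(1-\beta)\le\frac12$ elsewhere. Hence $v_f(\alpha',\beta)\le v$. Now condition on $A$ instead, using $\beta/(1-\alpha')\le\frac12$. □

**Property 3** *Let $U,W$ be random sets, independent of $x$, such that the pairs $(U_i,W_i)$ are i.i.d. If $P(i\in U)\le\alpha$ and $P(i\in W\setminus U)\le\beta$, then $P(D_UD_Wf(x)=1)\le2v$.*

*Proof:* With $C=U\cap W$ and $W'=W\setminus U$, we have
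$$D_UD_Wf(x)=D_UD_{W'}f(x)+D_{U\setminus C}D_Cf(x+W').$$
Each term on the right has disjoint sides and a uniform base point independent of them. Since $P(i\in C)\le\alpha\le\beta$, Property 2 applies to both. □

### 3.3 Proportions with One Short Side

Some classifiers take $c$ near $d$ but leave the pair $(a,b)$ unrestricted [Bounhas *et al.*, 2017]. Choosing this pair uniformly corresponds to $\beta=(1-\alpha)/2$. In this case, analogy performs like copying a neighbor's label after the best affine correction.

**Proposition 1** *Let $\beta=(1-\alpha)/2$ and $\nu=\min_{\ell\in\mathcal L}\mathrm{NS}_\alpha(f+\ell)$. Then $\nu/2\le v\le2\nu$.*

*Proof:* Let $g=f+\ell$ with $\ell$ affine. A violation requires $g(a)\ne g(b)$ or $g(c)\ne g(d)$, which gives the upper bound. For the lower bound, apply Property 3 to an $\alpha$-random $U$ and an independent uniform $W$:
$$1-4v\le E_U\big(E_xF(x)F(x+U)\big)^2=\sum_t\mu(t)\sum_s\mu(s)(1-2\alpha)^{|s+t|}.$$
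The inner sum equals $1-2\,\mathrm{NS}_\alpha(f+\langle t,\cdot\rangle)$, which is at most $1-2\nu$. □

## 4 Piecewise Affine Functions

### 4.1 Atlases

When both sides are short, the affine correction may vary over the cube.

**Definition 2** *An* atlas *of $f$ is a map $L$ that assigns to each $x$ an affine function $L_x$ with $L_x(x)=f(x)$. Thus*
$$L_x(y)=f(x)+\langle\lambda_x,x+y\rangle$$
*for a vector $\lambda_x$, called the* slope. *The* pieces *of $L$ are the nonempty sets $\{x:L_x=\ell\}$. We put*
$$\sigma_p(f)=\min_L\mathrm{NS}_p(L).$$

On each piece, $f$ coincides with an affine function. The quantity $\mathrm{NS}_p(L)$ is the probability that noise moves a point out of its piece.

**Proposition 2** *Every atlas satisfies $v\le2\,\mathrm{NS}_\alpha(L)+\mathrm{NS}_\beta(\lambda)$. In particular, $v_f(\delta,\delta)\le3\sigma_\delta(f)$.*

*Proof:* Suppose that $L_x=L_{x+A}$, $L_{x+B}=L_{x+A+B}$ and $\lambda_x=\lambda_{x+B}$. Then $D_Af(x)=\langle\lambda_x,A\rangle=D_Af(x+B)$, so there is no violation. A union bound concludes. □

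If $d(f,\ell)\le\varepsilon$ with $\ell$ affine, taking the slope of $\ell$ everywhere recovers $v\le4\varepsilon$.

For other examples, take a decision tree with $N$ linear threshold tests and arbitrary affine functions at the leaves. Threshold functions have noise sensitivity $O(\sqrt\delta)$ [Peres, 2004], so such a tree has $\sigma_\delta=O(N\sqrt\delta)$. This covers the sum of a majority and a parity on two large disjoint blocks. For that function, the distance to $\mathcal L$ and the noise sensitivity at any fixed positive rate both tend to $\frac12$.

### 4.2 Voting on a Sample

Stable pieces also make the vote accurate. Let a sample $S$ contain each point independently with probability $\rho$. To label $x$, let each solvable triple in $S^3$ that forms a proportion with $x$ and has nonempty sides cast a vote. Its weight is the probability of its sides at scale $(\delta,\delta)$. For $\delta=\frac13$ and $x\notin S$, this is the classifier of [Couceiro *et al.*, 2018].

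**Proposition 3** *The probability, over $S$ and $x$, that $f(x)$ does not win the vote strictly is at most $12\sigma_\delta(f)+576\rho^{-3}(1-\delta)^m$.*

*Proof:* Put $\tau=(1-\delta)^m$. We may assume $\tau\le\frac1{16}$. Take an optimal atlas, and call a proportion *good* if its four items lie in one piece. A proportion fails to be good with probability at most $3\sigma_\delta(f)$. By Markov's inequality, all $x$ outside a set of measure $12\sigma_\delta(f)$ satisfy $P(\text{good}\mid x)\ge\frac34$. Fix such an $x$.

A good proportion gives the correct vote unless $\langle\lambda_x,A\rangle=\langle\lambda_x,B\rangle=1$, in which case it gives none. With $w=|\lambda_x|$, this last condition has probability
$$\tfrac14\big(1-2(1-2\delta)^w+(1-4\delta)^w\big)\le\tfrac14.$$
On the full cube, correct votes therefore outweigh wrong ones by at least $\frac14$. Discarding empty sides leaves a margin of at least $\frac14-2\tau\ge\frac18$.

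The margin on $S$ thus has mean at least $\rho^3/8$. Each of $a,b,c$ takes any given value with probability at most $\tau$, so two independent triples share a point with probability at most $9\tau$. The variance is therefore at most $9\tau\rho^3$, and Chebyshev's inequality concludes. □

## 5 From Accurate Inference to Stable Pieces

We now build an atlas from a small violation rate. The plan is to split the frequencies into few classes, each concentrated near a center. The centers will be the slopes.

### 5.1 Splitting the Spectrum

We hash frequencies by linear forms, as in [Gopalan *et al.*, 2011], but our forms are sparse. Let $H$ be a subspace of $\mathbb B^m$. Its *classes* are the cosets $Q$ of $H^\perp$, and $Q_H(s)$ is the class of $s$. Put
$$F_Q=\sum_{s\in Q}\widehat F(s)\chi_s .$$
All $\chi_s$ with $s\in Q$ restrict to the same character $\chi_Q$ of $H$, and $F(x+u)=\sum_QF_Q(x)\chi_Q(u)$ for $u\in H$. So the numbers $F_Q(x)$ are the Fourier coefficients of $u\mapsto F(x+u)$ on $H$. Parseval's identity, on $H$ and on $\mathbb B^m$, gives
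$$\sum_QF_Q(x)^2=1\ \text{ for all }x,\qquad E F_Q^2=\mu(Q).\tag{4}$$

With $B$ a $\beta$-random set, define
$$Y(H)=1-E_x\sum_QF(x)F_Q(x)^3,\qquad Z(H)=1-E_{x,B}\sum_QF_Q(x)^2F_Q(x+B)^2.$$
Both quantities are nonnegative by (4).

**Proposition 4** *Let $k=\lfloor1/\beta\rfloor$. Let the random subspace $H$ be either*

1. *the span of $j\le k$ independent $\alpha\beta$-random sets, or*
2. *the space of all subsets of a $2\alpha$-random set.*

*Then $EY(H)\le4v$ and $EZ(H)\le8v$. Moreover, for $s\sim\mu$ independent of $H$,*
$$E\big[\mu(Q_H(s))^{1/k}\big]\ge1-8v.\tag{5}$$

*Proof:* Given $H$, let $U,U'$ be independent uniform elements of $H$. In the second case, the pairs $(U_i,U_i')$ are i.i.d., and each entry equals 1 with probability $\alpha$. In the first case, generate $U,U'$ as uniform linear combinations of the $j$ sets, and condition on the coefficients. The pairs are again i.i.d., and each entry equals 1 with probability at most $j\alpha\beta\le\alpha$. In both cases, Property 3 gives
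$$P(D_UD_{U'}f(x)=1)\le2v,\qquad P(D_UD_Bf(x)=1)\le2v.\tag{6}$$

The identity used in [Bellare *et al.*, 1996], applied on $H$, reads
$$\sum_QF_Q(x)^3=E_{u,u'\in H}F(x+u)F(x+u')F(x+u+u').$$
Hence $EY(H)=2P(D_UD_{U'}f(x)=1)\le4v$.

Next, for $u\in H$ we have $E_{u'\in H}F(x+u')F(x+u'+u)=\sum_QF_Q(x)^2\chi_Q(u)$. By orthogonality,
$$\sum_QF_Q(x)^2F_Q(y)^2=E_{u,u',u''\in H}(-1)^{D_uf(x+u')+D_uf(y+u'')}.$$
Take $y=x+B$ and use $x+u'$ as the base point. This gives $EZ(H)=2P(D_UD_{U'+B}f(x)=1)$. Since
$$D_UD_{U'+B}f(x)=D_UD_{U'}f(x)+D_UD_Bf(x+U'),$$
(6) yields $EZ(H)\le8v$.

Finally, apply (3) to each $F_Q^2$. As $k\ge1/\beta-1$, we obtain
$$1-Z(H)\le\sum_Q\mu(Q)^{1/(1-\beta)}\le\sum_Q\mu(Q)^{1+1/k}.$$
Averaging over $H$ proves (5). □

### 5.2 The Structure of Accurately Predicted Functions

**Proposition 5** *Let $f:\mathbb B^m\to\mathbb B$, $v=v_f(\alpha,\beta)$ and $k=\lfloor1/\beta\rfloor$. There are an atlas $L$ of $f$ with at most $2^k$ pieces and a set $J$ of at most $34\cdot4^k/(\alpha\beta)$ attributes such that*

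1. $\mathrm{NS}_{\alpha\beta}(L)\le56v$;
2. $\mathrm{NS}_\beta(\lambda)\le56v$, *where $\lambda$ is the slope of $L$*;
3. $\mathrm{NS}^J_\alpha(L)\le158v$.

The first step of the proof stops refining the classes when a further refinement changes little. This idea is familiar from correlation rounding [Raghavendra and Tan, 2012]. The choice of $J$ by a threshold on influences follows [Friedgut, 1998].

*Proof:* Put $\gamma=\alpha\beta$ and $\varphi(w)=1-(1-2\gamma)^{|w|}$.

**Choosing the centers.** Let $A_1,\dots,A_k$ be independent $\gamma$-random sets, and let $H_j$ be the span of the first $j$. Draw $s\sim\mu$ independently, and put
$$r_j=\frac{\mu(Q_{H_{j+1}}(s))}{\mu(Q_{H_j}(s))}\qquad(0\le j<k).$$
The product of these ratios is $\mu(Q_{H_k}(s))$. By (5) and the inequality of arithmetic and geometric means, $E\big[\frac1k\sum_jr_j\big]\ge1-8v$. Fix $j<k$ with $Er_j\ge1-8v$.

For a subspace $H$, let $X(H)=E\varphi(s+t)$, where $s\sim\mu$ and $t$ is drawn from $\mu$ conditioned on $Q_H(s)$. For $H=H_j$, the ratio $r_j$ is the probability over $t$ that $\langle s+t,A_{j+1}\rangle=0$. The set $A_{j+1}$ is independent of $(s,t)$, and $P(\langle w,A_{j+1}\rangle=1)=\varphi(w)/2$ for every $w$. Therefore
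$$EX(H_j)=2(1-Er_j)\le16v.$$
By Proposition 4, some realization $H$ of $H_j$ satisfies
$$2X+4Y+Z\le56v,\tag{7}$$
where $X,Y,Z$ are evaluated at $H$. Fix this subspace. It has at most $2^{k-1}$ classes.

For each class $Q$, choose $t_Q\in Q$ minimizing $\sum_{s\in Q}\mu(s)\varphi(s+t_Q)$. Put $z(s)=s+t_Q$ for $s\in Q$. A minimum is at most an average, so
$$E_{s\sim\mu}\,\varphi(z(s))\le X.\tag{8}$$

**Building the atlas.** Let $q(x)$ be a class $Q$ maximizing $F(x)F_Q(x)$, and let $M(x)$ be this maximum. By (4), $M(x)\ge\sum_QF(x)F_Q(x)^3$, whence
$$E(1-M)\le Y.\tag{9}$$
Let $L$ be the atlas with slopes $\lambda_x=t_{q(x)}$. Each slope allows two constant terms, so $L$ has at most $2^k$ pieces.

Take orthonormal vectors $e_Q$, and define
$$V(x)=\sum_QF_Q(x)\chi_{t_Q}(x)\,e_Q,\qquad \widetilde V(x)=F(x)\chi_{\lambda_x}(x)\,e_{q(x)}.$$
These are unit vectors with inner product $M(x)$, so $E\|V-\widetilde V\|^2\le2Y$.

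The signed basis vector $\widetilde V(x)$ determines $L_x$: its index gives the slope and its sign gives the constant term. Distinct signed basis vectors are at squared distance at least 2. Hence, for any rates $p_i\le\frac12$,
$$\mathrm{NS}_p(L)\le\mathcal E_p(\widetilde V)\le2\mathcal E_p(V)+2\mathcal E_p(\widetilde V-V)\le2\mathcal E_p(V)+4Y.\tag{10}$$
The $Q$-component of $V$ is $\sum_{s\in Q}\widehat F(s)\chi_{z(s)}$. By (1),
$$\mathcal E_p(V)=E_{s\sim\mu}\Big[1-\prod_{i\in z(s)}(1-2p_i)\Big].\tag{11}$$
Taking $p=\gamma$ and using (7) and (8) proves item 1.

For item 2, let $B$ be $\beta$-random. Given $x$ and $B$, draw classes $Q,Q'$ independently with probabilities $F_Q(x)^2$ and $F_{Q'}(x+B)^2$. Then $P(Q\ne Q')=Z$. By (9),
$$P(Q\ne q(x))=P(Q'\ne q(x+B))=E(1-M^2)\le2Y.$$
Thus $\mathrm{NS}_\beta(\lambda)\le Z+4Y\le56v$.

**Choosing $J$.** We have $\varphi(w)\ge1-e^{-2\gamma|w|}\ge\frac56\min(1,\gamma|w|)$. Since $X\le28v$, (8) gives
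$$E\min(1,\gamma|z(s)|)\le34v.$$
Call $s$ *central* if $\gamma|z(s)|\le1$, and put $w_i=P(s\text{ is central and }i\in z(s))$. Then
$$P(s\text{ is not central})\le34v,\qquad \sum_iw_i\le34v/\gamma.$$
The set $J=\{i:w_i>4^{-k}v\}$ has the required size. It is empty if $v=0$.

Take the rates $p_i=0$ on $J$ and $p_i=\alpha$ elsewhere. Let $R$ be a $2\alpha$-random set independent of $s$. Then (11) reads
$$\mathcal E_p(V)=P(z(s)\cap R\not\subseteq J).$$
Given $R$, call $s$ *heavy* if $\mu\{t:t\cap R=s\cap R\}\ge2^{-k}$. The set measured here is the class of $s$ for the space of subsets of $R$. If $s$ is not heavy, the $k$-th root of its measure is below $\frac12$. So (5) gives $P(s\text{ is not heavy})\le16v$.

Now fix $R$, and group the central heavy frequencies according to the pair $(s\cap R,\,Q_H(s))$. There are at most $2^k\cdot2^{k-1}$ groups, and $z(s)\cap R$ is constant on each. If this constant set contains some $i\notin J$, the group has measure at most $w_i\le4^{-k}v$. All such groups together have measure at most $v$.

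It follows that $\mathcal E_p(V)\le34v+16v+v=51v$. By (7) and (10), $\mathrm{NS}^J_\alpha(L)\le102v+56v$, which is item 3. □

## 6 Consequences and Tightness

### 6.1 When Local Analogy Works

We can now answer the question of the introduction.

**Proposition 6** *Every Boolean function satisfies*
$$\tfrac1{56}\,\sigma_{\delta^2}(f)\le v_f(\delta,\delta)\le3\,\sigma_\delta(f).$$
*Moreover, for any family $\mathcal C$ of Boolean functions of arbitrary arities, the following are equivalent:*

1. *The error of analogical inference at scale $(\delta,\delta)$ tends to $0$ with $\delta$, uniformly on $\mathcal C$.*
2. *For each $\eta>0$ there are $N$ and $p\in(0,\frac12]$ such that every $f\in\mathcal C$ has an atlas $L$ with at most $N$ pieces and $\mathrm{NS}_p(L)\le\eta$.*

*Proof:* Combine Property 1 with Propositions 2 and 5, using $\mathrm{NS}_\delta(L)\le\mathrm{NS}_p(L)$ for $\delta\le p$. □

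The gap between $\delta^2$ and $\delta$ comes only from the attributes in $J$. It disappears when there are many attributes and they all play the same role.

**Proposition 7** *Let $f$ be invariant under a transitive group of permutations of the attributes, and let $m>(34\cdot4^{1/\delta}/\delta^2)^2$. Then*
$$\tfrac1{428}\,\sigma_\delta(f)\le v_f(\delta,\delta)\le3\,\sigma_\delta(f).$$

*Proof:* Take $L,\lambda,J$ from Proposition 5 with $\alpha=\beta=\delta$. A uniform element $\pi$ of the group has $E|\pi J\cap J|=|J|^2/m<1$, so some $\pi J$ is disjoint from $J$. Transporting $L$ by this $\pi$ gives an atlas $L'$ of $f$, with slope $\lambda'$, that satisfies the same bounds with $\pi J$ in place of $J$.

Let $L''$ be the atlas whose slope $\lambda''_x$ agrees with $\lambda_x$ outside $J$ and with $\lambda'_x$ on $J$. For a $\delta$-random set $A$, put $y=x+(A\setminus J)$. By monotonicity in the noise rates, the equalities
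$$L_x=L_y,\qquad L'_y=L'_{x+A},\qquad\lambda_x=\lambda_{x+A},\qquad\lambda'_x=\lambda'_y$$
all hold except with probability at most $(2\cdot158+2\cdot56)v=428v$. They imply $\lambda''_x=\lambda''_{x+A}$ and
$$f(x+A)=f(x)+\langle\lambda_x,A\setminus J\rangle+\langle\lambda'_x,A\cap J\rangle=L''_x(x+A).$$
Hence they imply $L''_x=L''_{x+A}$. □

### 6.2 Three Critical Error Rates

An *$N$-junta* is a function of at most $N$ attributes. We use the junta theorem of [Bourgain, 2002], with the sharp exponent of [Kindler *et al.*, 2018], in the following form. There is an absolute constant $C_0$ such that, for all $\delta$ and $\eta>0$, every Boolean function $g$ is $(C_0\mathrm{NS}_\delta(g)/\sqrt\delta+\eta)$-close to a junta whose size is bounded in terms of $\delta$ and $\eta$ only.

**Proposition 8** *There is an absolute constant $C$ such that, for all $\delta$ and $\eta>0$, some $N=N(\delta,\eta)$ has the following property. Every $f$, with $v=v_f(\delta,\delta)$, is*

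1. *$(28v/\delta^2)$-close to an affine function;*
2. *$(Cv/\delta+\eta)$-close to the sum of an affine function and an $N$-junta;*
3. *$(Cv/\sqrt\delta+\eta)$-close to a function that becomes affine under every assignment of a fixed set of at most $N$ attributes.*

*Proof:* Take $L,\lambda,J$ from Proposition 5. Item 1 follows from (2), applied to $L$ with $p=\delta^2$.

Consider each of the at most $2^{2^k}$ maps $h$ from the values of $L$ to $\mathbb B$. Apply the junta theorem, with parameter $\eta/4$, to each restriction of $h\circ L$ obtained by fixing the attributes in $J$. Let $I$ be the union of $J$ and the attributes of all the resulting juntas. Its size is bounded in terms of $\delta$ and $\eta$.

For each $h$, the average noise sensitivity of the restrictions is $\mathrm{NS}^J_\delta(h\circ L)\le158v$. So $h\circ L$ is $\theta$-close to a function of the attributes in $I$, where $\theta=158C_0v/\sqrt\delta+\eta/4$.

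Obtain $x'$ from $x$ by resampling the attributes outside $I$. Then $P(h(L_x)\ne h(L_{x'}))\le2\theta$ for every $h$. Averaging over $h$ gives $P(L_x\ne L_{x'})\le4\theta$. Fixing the resampled values in the best way yields a map $L^*$ into $\mathcal L$ that depends only on the attributes in $I$ and satisfies $P(L_x\ne L^*_x)\le4\theta$. The function $x\mapsto L^*_x(x)$ proves item 3.

Finally, (2) shows that $\lambda_x$ equals a fixed vector $t$ except with probability at most $28v/\delta$. Outside both exceptional sets, $f(x)=\langle t,x\rangle+L^*_x(0)$. This proves item 2. □

None of the three powers of $\delta$ can be improved.

1. The function $x_1x_2$ has $v=2\delta^2$ and is at distance $\frac14$ from $\mathcal L$.
2. The function $x_1(x_2+\dots+x_m)$ has $v\le2\delta$, since a violation requires $1\in A\cup B$. For $m>N+1$, it is at distance at least $\frac14$ from every function in item 2. Indeed, along an attribute $i\ne1$ outside the junta, its derivative is $x_1$, whereas the other function has a constant derivative.
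3. Majority has $v=O(\sqrt\delta)$. Once $N$ attributes are fixed, all its Fourier coefficients tend uniformly to $0$ as $m$ grows. Its distance from the functions in item 3 therefore tends to $\frac12$.

### 6.3 Tightness of the Main Bounds

The rate $\alpha\beta$ and the exponential number of pieces in Proposition 5 are both necessary, even when the violation rate is a fixed small constant.

**Proposition 9** *Let $0<p<\frac12$.*

1. *The function $f=x_1y_1+\dots+x_ny_n$ satisfies $v\le2n\alpha\beta$ and $\sigma_p(f)\ge\frac12\big(1-(1+p/10)^{-n}\big)$.*
2. *Let $f=x_1\pi_1(y)+\dots+x_r\pi_r(y)$, where the $\pi_i$ are parities of disjoint blocks of $n$ attributes. Then $v\le2r\beta$, and every atlas with at most $2^{r-1}$ pieces has $\mathrm{NS}_p(L)\ge\frac14\big(1-(1-2p)^{n/2}\big)$.*

*Proof:* In item 1, each product has violation rate $2\alpha\beta$, which bounds $v$. Let $T$ be the operator with $T\chi_s=(1-2p)^{|s|}\chi_s$. Let $g$ be the indicator of a piece on which $f=\ell$, and let $G$ denote multiplication by $(-1)^{f+\ell}$. The orthogonal projection $\Pi=(\mathrm{Id}+G)/2$ fixes $g$. Thus
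$$E[g\,Tg]=\|T^{1/2}\Pi g\|_2^2\le\|T^{1/2}\Pi T^{1/2}\|\,Eg\le\frac{1+\kappa}2\,Eg,\qquad\kappa=\|T^{1/2}GT^{1/2}\|.$$
The left sides sum over the pieces to $1-\mathrm{NS}_p(L)$. It therefore suffices to prove $\kappa\le(1+p/10)^{-n}$. The operator is a tensor product over the $n$ pairs, so we may take $n=1$.

Then $\kappa$ is the maximum of $|E[w\,Gw]|/\|T^{-1/2}w\|_2^2$ over real functions $w$ on $\mathbb B^2$ with $Ew^2=1$. The denominator is at least $1+2p\operatorname{Var}w$, which settles the case $\operatorname{Var}w\ge\frac1{20}$. Otherwise $|w|\ge\sqrt{19/20}-2/\sqrt{20}>\frac12$ at all four points. Since $f+\ell$ is not constant, the numerator is then at most $\frac78\le(1+p/10)^{-1}$.

In item 2, a violation requires $A\cup B$ to contain one of the attributes $x_1,\dots,x_r$, so $v\le r(\alpha+\beta)$. The coefficient vectors of the $2^r$ linear functions $f(x,\cdot)$ are at pairwise Hamming distance at least $n$. The $y$-part of any slope is therefore at distance less than $n/2$ from at most one of them.

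Hence, for at least half of the values of $x$, every affine function of the atlas differs from $f(x,\cdot)$ by a constant plus a parity of at least $n/2$ attributes. For these $x$, noise on $y$ alone leaves the piece with probability at least $\frac12(1-(1-2p)^{n/2})$. Monotonicity in the noise rates concludes. □

Fix a small $\varepsilon>0$. In item 1, take $n=\lfloor\varepsilon/(2\alpha\beta)\rfloor$. Then $v\le\varepsilon$, but the lower bound on $\sigma_p(f)$ tends to $\frac12$ as $p/(\alpha\beta)\to\infty$. In item 2, take $r=\lfloor\varepsilon/(2\beta)\rfloor$ and $n$ large. Then $v\le\varepsilon$, but a stable atlas needs $2^{\Omega(\varepsilon/\beta)}$ pieces.

## 7 Conclusion

Copying the label of a neighbor works when nearby items usually share their label. Analogical inference on nearby items works when they usually share an affine function that gives their labels, and we have shown that it works only then. Boundedly many affine functions suffice, whatever the number of attributes. This explains how local analogy can succeed on functions that are far from affine and that also defeat the neighbor rule.

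The characterization concerns individual predictions under the uniform distribution. Proposition 3 transfers its positive half to voting classifiers. A vote can also be won narrowly while many triples are wrong, and our converse does not cover that case. We have not tried to optimize the numerical constants or the size of $J$.
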